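# Masked Main Effects and the Worst-case Cost of Searching for Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for high-dimensional regression often avoid examining all $p^d$ interactions of order $d$ by finding main effects first. We study whether strong hierarchy justifies this, or any other shortcut, when the predictors are dependent. We take $d$ fixed, Gaussian errors of variance $\sigma^2$, and non-zero coefficients whose absolute values are at least 1 and sum to at most $s$. Each predictor lies in $[-1,1]$, and its density given all the others is within a factor $L$ of uniform.

For every $L>1$, all large $s$ and all $\sigma\ge1$, we construct a strongly hierarchical model in which all main effects are masked at once. To name even one relevant variable, a statistical query algorithm needs either cost $p^d/\mathrm{poly}(s)$ or the precision of $(2+\sigma^2/s)^{cs}$ observations. The exponent is sharp up to a constant: when $s$, $\sigma$ and $L$ are known, $n=(2+\sigma^2/s)^{Cs}\log p$ observations suffice for recovery in time $O(np)$. For unrestricted algorithms, we show that variable selection under strong hierarchy is at least as hard as sparse parity with noise, already when $L=3$ and $s$ and $\sigma$ are polylogarithmic in $p$.

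## 1 Introduction

Consider $n$ independent observations from the model

$$Y=f(X)+\varepsilon,\qquad f(x)=\sum_{v\subseteq\{1,\dots,p\},\ |v|\le d}\beta_v\prod_{j\in v}x_j, \tag{1}$$

where $d\ge 2$ is fixed and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. Let $S$ be the set of variables that appear in $f$. A Lasso fit on all the products can be statistically adequate, but its cost grows like $p^d$.

The usual remedy appeals to *strong hierarchy*: whenever $\beta_v\ne0$, every non-empty subset of $v$ also has a non-zero coefficient. One finds main effects and builds interactions from them. Backtracking (Shah, 2016) refines this by letting each discovered interaction help to uncover further main effects. It has one guarantee for Gaussian designs, with a sample size polynomial in $|S|$ and $\log p$. It has another for general designs under an *entry order condition*, which postulates that the interacting variables can be discovered one after another. Shah also gives a non-Gaussian example in which one main effect is cancelled by interactions until these are fitted. Two questions follow.

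(i) Can a non-degenerate design cancel all the main effects together, so that no statistic of a few variables gives the search a place to start?

(ii) If so, how many observations are needed before a fast search becomes possible?

We answer both within the class $\mathcal M(p,s,\sigma,L)$ of models (1) that satisfy the following conditions, where $1\le s\le p$.

**A1.** Every non-zero $\beta_v$ has $|\beta_v|\ge1$, and $\sum_v|\beta_v|\le s$.

**A2.** $X\in[-1,1]^p$, and the conditional density of each $X_j$ given all the other predictors, relative to the uniform distribution, lies in $[1/L,L]$.

When $L=1$ the predictors are independent. Under strong hierarchy, marginal correlations then find $S$ from polynomially many observations. We show that for every $L>1$, statistical query algorithms must either search almost exhaustively or use a precision that is exponential in $s$. We determine the exponent up to a constant factor. We also give a reduction from sparse parity with noise, which applies to all algorithms.

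### 1.1 Related Work

Hierarchy is used in penalised methods (Bien et al., 2013) and in forward selection (Hao and Zhang, 2014). Analyses of methods that start from main effects typically exploit a symmetry of the design that makes main effects uncorrelated with pairwise interactions (Hao and Zhang, 2017).

For independent predictors, much is known. Staircase structure, a weak form of hierarchy, governs what certain neural networks and greedy trees can learn (Abbe et al., 2022; Tan et al., 2024). Joshi et al. (2024) determine the statistical query exponent for a fixed number of relevant variables. With continuous predictors, squaring the response exposes interacting variables even without hierarchy (Andoni et al., 2014; see also Fan et al., 2016). Random perturbation of a binary design also makes fast search possible (Kalai et al., 2009; Chandrasekaran and Klivans, 2025).

The standard obstacle to fast search is parity (Blum et al., 1994). The best known algorithms for noisy parities reduce the exponent $d$ only by a constant factor (Valiant, 2015); see Thanei et al. (2018) for subquadratic search among pairs. Parity, however, has binary predictors and no main effects, and the results above suggest that changing either feature removes the obstacle. We show that under dependence it survives changing both.

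Our proofs borrow several ideas. Hiding structure behind uniform low-order marginals is due to Feldman et al. (2015), and moment matching for statistical queries to Diakonikolas et al. (2017). Randomised maps from planted bits to continuous data are used by Brennan et al. (2018). Our algorithm concentrates on large responses, as Kocaoglu et al. (2014) do for uniform binary designs, and its analysis uses maximal monomials, as in Klivans and Meka (2017).

### 1.2 Outline of the Idea

We choose $f$ so that the signs of its highest-order parts cannot be seen from fewer than $d$ predictors. The design biases these signs very slightly, in such a way that $f(X)$ has almost the same distribution whatever the visible features are. The first $cs$ moments of $f(X)$ can even be made exactly constant given any $d-1$ predictors.

This cannot continue for all moments. A multilinear function is largest at the boundary of the cube, so a power of order $s$ of the shifted signal pushes some relevant predictor towards $\pm1$. That observation gives the matching algorithm.

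### 1.3 Organisation of the Paper

Section 2 introduces the signal behind both lower bounds. Section 3 describes two search procedures. Section 4 states the results and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Motivation

Arrange the relevant variables in $m$ *blocks*, each made of $d$ *clusters*. A cluster has two halves of $M$ variables each. For cluster $j$ of block $k$, let $g_{jk}$ be the sum of the first half minus the sum of the second, and let $h_{jk}$ be the sum of both. Set

$$f=\sum_{k=1}^m\Big\{\prod_{j=1}^d g_{jk}+\sum_{\emptyset\ne J\subsetneq\{1,\dots,d\}}\ \prod_{j\in J}h_{jk}\Big\}. \tag{2}$$

The terms of $f$ are exactly the products of variables from distinct clusters of one block. There are $m\{(2M+1)^d-1\}$ of them, every coefficient is $\pm1$, and strong hierarchy holds.

Write $W_k=(|g_{jk}|,h_{jk})_{j\le d}$ and $\chi_k=\prod_j\operatorname{sgn}g_{jk}$. Then

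$$f=\sum_{k=1}^m(c_k+u_k\chi_k), \tag{3}$$

where $u_k=\prod_j|g_{jk}|$ and $c_k$ are functions of $W_k$.

Take $M=1$ and start from independent uniform predictors. Swapping the halves of any cluster reverses $\chi_k$ and preserves $W=(W_1,\dots,W_m)$. A set of fewer than $d$ predictors misses a cluster in every block. We may therefore alter the law of $\chi$ given $W$ as we please without changing the law of such a set.

Typically $\sum_kc_k$ is of order $\sqrt m$, so a bias of order $m^{-1/2}$ in each sign cancels all the lower-order terms. Squaring the response would still reveal the variables, because $\sum_ku_k^2$ varies with them. But a slight correlation between the signs cancels that too. Such compensation fails only for values of $W$ that are exponentially rare, for example when nearly all the $u_k$ are small. The main technical task is to control these values while retaining A2.

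## 3 Two Search Procedures

Both procedures take $s$, $\sigma$ and $L$ as known. Neither needs hierarchy or further knowledge of the design.

### 3.1 An Exhaustive Algorithm

Run a sufficiently large multiple of $s^2$ Frank–Wolfe steps for least squares over all terms of order at most $d$, subject to $\sum_v|\beta_v|\le s$. Call the fit $\hat f$. Select $j$ if the empirical mean square of the partial derivative $\partial_j\hat f$ exceeds $(3L)^{-d}/4$.

### 3.2 A Linear-time Algorithm

Let $D=\lceil C_1s\rceil$, where $C_1=C_1(d,L)$ is chosen in Appendix D. With $Z$ standard normal and $\mathrm i^2=-1$, define the rescaled Hermite polynomial

$$w(y)=\mathbb E\{2+(y+\mathrm i\sigma Z)/s\}^D.$$

A *corner* of a set $A$ of variables is a region $\mathcal C=\{x_A:\zeta_jx_j\ge1-1/(2d^2)\text{ for all }j\in A\}$, where $\zeta\in\{\pm1\}^A$. The empty set has one corner, which imposes no restriction. With $\gamma=1/(4dL)$, define the score

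$$\Theta(j,\mathcal C)=\mathbb E\Big[w(Y)\,\mathbf 1\{X_A\in\mathcal C\}\Big(\mathbf 1\{|X_j|>1-\gamma\}-\frac1{4d}\Big)\Big].$$

**Algorithm 1.** Given an error level $\alpha$, split the observations into equal batches, their number being the least odd integer above $8\log(3^{ds}p/\alpha)$. Start from $A=\emptyset$ and repeat the following $d$ times, stopping early if $|A|>ds$.

1. For every $j\notin A$ and every corner $\mathcal C$ of $A$, estimate $\Theta(j,\mathcal C)$ by the median of the batch means.
2. Add to $A$ every $j$ for which some estimate exceeds $t_A=(4d^2L)^{-|A|}/(8d)$.

Return $A$. Its subsets of size at most $d$ are the candidate terms for a final fit.

## 4 Theoretical Properties

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $L$ and may change between appearances.

### 4.1 Statistical Query Algorithms

A statistical query algorithm (Kearns, 1998) adaptively chooses functions $\phi(x,y)\in[-1,1]$. For each it receives a value within a tolerance $\tau$ of $\mathbb E\phi(X,Y)$. Tolerance $\tau$ corresponds to about $\tau^{-2}$ observations, so the usual measure of the cost of $Q$ queries is $Q\tau^{-2}$.

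**Theorem 1.** *Fix $d\ge2$ and $L>1$. For all sufficiently large $s$, all $p\ge s$ and all $\sigma\ge1$, there is a model in $\mathcal M(p,s,\sigma,L)$ with the following properties.*

*(i) Strong hierarchy holds and all non-zero coefficients are $\pm1$. Any $d-1$ predictors are independent and uniform, and $\operatorname{Var}f(X)\ge cs$.*

*(ii) Relabel the predictors uniformly at random. Let an algorithm make $Q\ge1$ queries of tolerance*

$$(2+\sigma^2/s)^{-cs}\le\tau\le1$$

*and return an index $\hat\jmath$ and a function $\hat f$. There are valid answers to its queries such that, with probability at least*

$$1-\frac sp-C\,\frac{Q}{\tau^2}\,\frac{s^{2d+2}}{p^d},$$

*we have both $\hat\jmath\notin S$ and $\mathbb E_X\{\hat f(X)-f(X)\}^2\ge0.99\operatorname{Var}f(X)$.*

The theorem allows a constant signal-to-noise ratio, and $L$ may be as close to 1 as we wish.

It also has a consequence for rates. Fix a large $s$, and take $\tau=n^{-1/2}$ and $\sigma^2=sn^{1/(2cs)}$ with $c$ as in (ii). Every statistical query algorithm of cost $o(p^d)$ then has prediction error at least a constant times $\sigma^2n^{-C/s}$, with probability tending to one. Although the model is parametric, fast search suffers a curse of dimensionality like that of nonparametric regression on $s$ variables.

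### 4.2 Unrestricted Algorithms

In the *sparse parity problem* $\mathrm{Par}(d,N)$, one observes independent copies of $(\xi,b)$. Here $\xi$ is uniform on $\{\pm1\}^{d\times N}$ and $b=e\prod_j\xi_{j,i_j}$, where $e$ is an independent sign of mean $1/2$. The task is to find $i_1,\dots,i_d$. The usual formulation reduces to this one by partitioning the bits at random. The problem is widely conjectured to need time $N^{\Omega(d)}$ (see Gaitonde et al., 2024).

**Theorem 2.** *Fix $d\ge2$. For every sufficiently large $N$ there is a family of strongly hierarchical models in $\mathcal M(p,s,\sigma,3)$, with non-zero coefficients $\pm1$ and uniform marginals, such that*

$$|S|\le\log^5N,\qquad p=N|S|,\qquad s,\sigma\le(\log N)^C,$$

*and the following holds. Suppose an algorithm recovers $S$ throughout the family with probability at least $2/3$, using $n$ observations and time $T$. Then $\mathrm{Par}(d,N)$ can be solved with probability at least $2/3-nN^{-2d}$ in expected time $T+O(np)$.*

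Time is counted in operations on real numbers. Under the conjecture, selection in these models takes time $p^{\Omega(d)}$, including the time to read the data, whatever the sample size.

### 4.3 Matching Upper Bounds

**Theorem 3.** *For every model in $\mathcal M(p,s,\sigma,L)$ and $0<\alpha\le1/2$, each of the following holds with probability at least $1-\alpha$.*

*(a) If $n\ge Cs^2(s+\sigma)^2\log(p/\alpha)$, the exhaustive algorithm returns $S$ in time $O(s^2np^d)$.*

*(b) If $n\ge(2+\sigma^2/s)^{Cs}\log(p/\alpha)$, Algorithm 1 returns $S$ in time $O(np)$.*

Part (a) shows that the barrier in Theorems 1 and 2 is computational. Part (b) matches Theorem 1, apart from the constant in the exponent and the factor $\log p$. The match also holds within the query model. After truncating $w$, Algorithm 1 uses at most $d2^{ds}p$ queries of tolerance $(2+\sigma^2/s)^{-Cs}$.

## 5 Discussion

Under A1 and A2, the variables can always be discovered in some order, provided that nonlinear scores are allowed. However, the evidence for the first variable can be exponentially weak, even under strong hierarchy with coefficients of equal size. Assuming that sparse parity is hard, a guarantee for fast search with polynomially many observations therefore needs some further hypothesis. Gaussianity and the entry order condition play that role for Backtracking.

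These are worst-case results. The designs are tailored to the signal, and the constants are far too large to describe practical sample sizes. Algorithm 1 is intended only to show sharpness.

The sharp exponent is proved only for statistical queries. The reduction behind Theorem 2 uses $L=3$ and a signal-to-noise ratio that tends to zero. It remains accurate for up to $\exp(|S|^{1/4-o(1)})$ observations. Extending it to $\exp(cs)$ observations and to $L$ near 1 is an open problem.

## Appendix A. Construction of the Design in Theorem 1

Use (2) with $M=1$ and $m=\lfloor s/3^d\rfloor$. Then A1 holds, $|S|\le s$ and $|f|\le s$. The irrelevant predictors are uniform and independent of everything else. Let $\mathbb E_0$ and $\mathbb P_0$ refer to independent uniform predictors. We give $X_S$ a density $q$, relative to $\mathbb P_0$, that depends only on $(W,\chi)$.

Under $\mathbb P_0$ the $W_k$ are i.i.d., and the $\chi_k$ are independent uniform signs, independent of $W$. Also $\mathbb E_0c_k=0$, and $u_k\in[0,2^d]$ has a density. If $|B|<d$ and $T$ is the set of blocks meeting $B$, the swaps of Section 2 give

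$$\mathbb E_0\{\phi(X_B)\mid W,\chi\}=\mathbb E_0\{\phi(X_B)\mid W_T\} \tag{4}$$

for every bounded $\phi$.

We choose small positive constants $\theta_0,b,\epsilon,\kappa$ in that order, and then take $m$ large. The constants implicit in $O(\theta_0)$ depend only on $d$. Put

$$v_0=\mathbb E_0u_1^2,\qquad a=\theta_0v_0/8,\qquad \eta=e^{-bm/8}.$$

Let $\mathcal G$ be the set of $W$ for which

$$\Big|\sum_kc_k\Big|\le am,\qquad\Big|\sum_ku_k^2-v_0m\Big|\le am,\qquad\sum_k\sin^2(\omega u_k)\ge am\ \text{ for all }2^{-d}\le|\omega|\le\eta^{-8}.$$

**Lemma 4.** *If $|T|<d$, then $\mathbb P_0(W\notin\mathcal G\mid W_T)\le\eta^8$ for every value of $W_T$.*

*Proof.* By continuity and the Riemann–Lebesgue lemma, $\inf_{|\omega|\ge2^{-d}}\mathbb E_0\sin^2(\omega u_1)>0$. Take $\theta_0$ so small that this infimum is at least $4a$.

Fixing $W_T$ alters each sum by a bounded amount. By Hoeffding's inequality, each of the first two conditions fails with probability at most $e^{-b_0m}$, where $b_0>0$ does not depend on $b$. The same bound applies to the event $\sum_k\sin^2(\omega u_k)<2am$ for any one $\omega$ in the range. This sum is $2^dm$-Lipschitz in $\omega$, so it suffices to check a grid of $O(e^{bm})$ values. Take $b\le b_0/3$ and apply a union bound. ∎

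Define

$$\Lambda_W(\theta)=\sum_k\{\theta c_k+\log\cosh(\theta u_k)\},\qquad I_W(y)=\max_{|\theta|\le\theta_0}\{\theta y-\Lambda_W(\theta)\}.$$

By (3), $\Lambda_W$ is the conditional cumulant generating function of $f$. Let $[f]$ be $f$ rounded to the nearest point of $\eta\mathbb Z$. For $y\in\eta\mathbb Z$, set

$$R(W,y)=\frac{\sqrt{2\pi v_0m}}{\eta}\,e^{I_W(y)}\,\mathbb P_0([f]=y\mid W).$$

**Lemma 5.** *We always have $R\le e\sqrt{2\pi v_0m}/\eta$. If $W\in\mathcal G$ and $|y|\le am$, then $|\log R(W,y)|\le C_0\theta_0$, where $C_0$ depends only on $d$.*

*Proof.* The first claim is Chernoff's bound.

For $W\in\mathcal G$ and $|\theta|\le\theta_0$ we have $\Lambda_W''(\theta)=v_0m\{1+O(\theta_0)\}\ge v_0m/2$. Since $|\Lambda_W'(0)|\le am$, some $|\theta|\le\theta_0$ satisfies $\Lambda_W'(\theta)=y$, and this $\theta$ attains $I_W(y)$. Let $\mathbb P_\theta$ be the law of the signs tilted by $e^{\theta f}$. Then

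$$e^{I_W(y)}\,\mathbb P_0([f]=y\mid W)=\{1+o(1)\}\,\mathbb P_\theta([f]=y).$$

Under $\mathbb P_\theta$, $f-y$ is a sum of independent, bounded, centred variables with total variance $V=\Lambda_W''(\theta)$. Its characteristic function $\Phi$ satisfies

$$|\Phi(\omega)|^2=\prod_k\{1-\operatorname{sech}^2(\theta u_k)\sin^2(\omega u_k)\}\le\exp\Big\{-\frac12\sum_k\sin^2(\omega u_k)\Big\}.$$

With $Z$ an independent standard normal variable, $f-y+\eta^2Z$ has density

$$x\mapsto\frac1{2\pi}\int\Phi(\omega)\,e^{-\eta^4\omega^2/2-\mathrm i\omega x}\,d\omega.$$

The range $|\omega|>\eta^{-8}$ contributes $o(m^{-1/2})$ because of the Gaussian factor. The range $2^{-d}\le|\omega|\le\eta^{-8}$ contributes at most $e^{bm-am/4}$, which is $o(m^{-1/2})$ if $b\le a/8$. On the remaining range, $|\Phi(\omega)|\le e^{-v_0m\omega^2/16}$.

Taylor expansion gives $\Phi(\omega/\sqrt V)\to e^{-\omega^2/2}$ for each $\omega$, uniformly in $W$ and $y$. By dominated convergence, the density is $\{1+o(1)\}(2\pi V)^{-1/2}$ uniformly on $|x|\le1$.

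Finally, $\mathbb P(|\eta^2Z|>\eta^{3/2})=o(\eta/\sqrt m)$. Comparison with intervals of lengths $\eta\pm2\eta^{3/2}$ gives $\mathbb P_\theta([f]=y)=\{1+o(1)\}\eta(2\pi V)^{-1/2}$, which proves the claim. ∎

Let $\rho$ be the probability mass function on $\eta\mathbb Z$ proportional to $e^{-\theta_0y^2/m}$. Taking $b<\theta_0a^2$ ensures that $\rho(|y|>am)\le\eta^8$.

**Lemma 6.** *There is a density $q$, depending only on $(W,\chi)$, such that:*

*(i) A2 holds;*

*(ii) the law of $(W,[f])$ is within $O(\eta^{1/3})$ in total variation of the product of the $\mathbb P_0$-law of $W$ with $\rho$;*

*(iii) $\mathbb E_0(qf^l\mid X_B)$ is constant whenever $|B|<d$ and $0\le l\le K:=\lfloor\kappa m\rfloor$.*

*Proof.* **Step 1: an approximate solution.** Let $\bar R$ be $R$ clipped to $[e^{-C_0\theta_0},e^{C_0\theta_0}]$, and define

$$q_0=\frac{\sqrt{2\pi v_0m}}{\eta}\cdot\frac{\rho([f])\,e^{I_W([f])}}{\bar R(W,[f])}.$$

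Changing one predictor changes $[f]$ by at most $2\cdot3^d+1$. It changes $\Lambda_W$ by $O(\theta_0)$, uniformly on $[-\theta_0,\theta_0]$. Both $I_W$ and $\log\rho$ are $O(\theta_0)$-Lipschitz on $|y|\le s+1$. Hence $\log q_0$ changes by $O(\theta_0)$, whether or not $W\in\mathcal G$.

By construction,

$$\mathbb E_0(q_0\mathbf 1\{[f]=y\}\mid W)=\rho(y)\,R(W,y)/\bar R(W,y). \tag{5}$$

By Lemma 5, the ratio $R/\bar R$ equals 1 when $W\in\mathcal G$ and $|y|\le am$, and it never exceeds $\eta^{-2}/2$.

Put $F=f/s\in[-1,1]$, $\mu_0=1$ and $\mu_l=\sum_{|y|\le am}\rho(y)(y/s)^l$ for $l\ge1$. Define $e_l(W)=\mathbb E_0(q_0F^l\mid W)-\mu_l$. For $l\le m$ and $|[f]|\le am$, rounding changes $F^l$ by at most $\eta/2$. On $\mathcal G$, the values $|y|>am$ carry mass at most $\eta^6$ in (5). Therefore

$$|e_l|\le\eta\ \text{ on }\mathcal G,\qquad|e_l|\le\eta^{-2}\ \text{ everywhere}.$$

**Step 2: compensating for the exceptional set.** Let $\Pi$ be the orthogonal projection, under $\mathbb P_0$, onto sums of functions of fewer than $d$ of the $W_k$:

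$$\Pi\psi=\sum_{|T|<d}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E_0(\psi\mid W_{T'}).$$

By Lemma 4,

$$\|\Pi(\mathbf 1_{\mathcal G^c}\psi)\|_\infty\le(2m)^d\eta^8\|\psi\|_\infty\le\eta^7\|\psi\|_\infty.$$

The contraction principle gives a solution of $\psi_l=\Pi\{\mathbf 1_{\mathcal G^c}(\psi_l-e_l)\}$, and $\|\psi_l\|_\infty\le2\eta^5\le\eta$. Since $\Pi\psi_l=\psi_l$,

$$\Pi(\mathbf 1_{\mathcal G}\psi_l+\mathbf 1_{\mathcal G^c}e_l)=0. \tag{6}$$

It remains to change the error on $\mathcal G$ from $e_l$ to $\psi_l$.

**Step 3: a bound on the moment matrix.** Choose $\epsilon$ so that $\epsilon s\le am/2$ and $e^{-\theta_0\epsilon^2s^2/m}\ge\eta^{1/8}$. Choose $\kappa\le1$ so that $(\epsilon/3)^{\kappa m}\ge\eta^{1/16}$.

Let $P$ have degree at most $K$ and a coefficient vector of Euclidean norm 1. By Parseval's identity, $|P(z)|\ge1$ somewhere on the complex unit circle. Bernstein's growth inequality says that a polynomial of degree at most $K$, bounded by 1 on $[-1,1]$, is bounded by $(3|z|)^K$ for $|z|\ge1$. After rescaling, it gives $\max_{[-\epsilon,\epsilon]}|P|\ge\eta^{1/16}$.

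Also $|P'|\le m^2$ on $[-1,1]$. So $|P|\ge\eta^{1/16}/2$ on a subinterval of $[-\epsilon,\epsilon]$ of length $\eta^{1/16}/(2m^2)$. The rounding cells that lie inside $s$ times this subinterval have $\rho$-mass at least $cm^{-3/2}\eta^{3/16}$. By (5), for $W\in\mathcal G$,

$$\mathbb E_0\{q_0P(F)^2\mid W\}\ge cm^{-3/2}\eta^{5/16}\ge\eta^{1/2}.$$

Thus the matrix $\{\mathbb E_0(q_0F^{l+l'}\mid W)\}_{0\le l,l'\le K}$ has least eigenvalue at least $\eta^{1/2}$.

**Step 4: the exact solution.** For $W\in\mathcal G$, Step 3 gives a unique polynomial $P_W$ of degree at most $K$ with

$$\mathbb E_0\{q_0P_W(F)F^l\mid W\}=\psi_l-e_l,\qquad0\le l\le K.$$

On $[-1,1]$ it satisfies $|P_W|\le2(K+1)\eta^{1/2}\le\eta^{1/3}$. Set $q=q_0\{1+\mathbf 1_{\mathcal G}P_W(F)\}$. Then $q>0$ and

$$\mathbb E_0(qF^l\mid W)=\mu_l+\mathbf 1_{\mathcal G}\psi_l+\mathbf 1_{\mathcal G^c}e_l.$$

By (4) and (6), $\mathbb E_0(qF^l\mid X_B)=\mu_l$ for $|B|<d$. This is (iii), and the case $l=0$ shows that $q$ is a density.

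Changing one predictor changes $\log q$ by $O(\theta_0)+o(1)$. For small $\theta_0$ this is at most $\log L$, which gives (i). Part (ii) follows from (5), Lemma 4 and $|q/q_0-1|\le\eta^{1/3}$. ∎

## Appendix B. Proof of Theorem 1

We may assume $L\le2$. Lemma 6(iii) with $l=0$ shows that any $d-1$ predictors are independent and uniform. By Lemma 6(ii), each of the events $f>\sqrt m$ and $f<-\sqrt m$ has probability bounded away from zero. Hence $\operatorname{Var}f\ge cs$, and part (i) follows.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Write $\Gamma(x,y)=q(x)\varphi_\sigma\{y-f(x)\}$ for the joint density, and $\Gamma_B=\mathbb E_0(\Gamma\mid X_B)$.

**Lemma 7.** *If $|B|<d$, then $\epsilon_B:=\int\mathbb E_0|\Gamma_B-\Gamma_\emptyset|\,dy\le(2+\sigma^2/s)^{-c's}$, where $c'=c'(d,L)>0$.*

*Proof.* By (4) and Lemma 6(ii), the law of $(X_B,[f]+\varepsilon)$ is within $O(\eta^{1/3})$ of a product law. Replacing $[f]$ by $f$ costs at most $\eta/\sigma$ in total variation. So $\epsilon_B=O(\eta^{1/3})$, which suffices when $\sigma^2/s$ is below any fixed constant.

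For larger $\sigma$, use the Hermite expansion

$$\varphi_\sigma(y-f)=\varphi_\sigma(y)\sum_{l\ge0}(f/\sigma)^lH_l(y/\sigma)/l!,\qquad\mathbb EH_l(Z)^2=l!. \tag{7}$$

The difference $\mathbb E_0(qf^l\mid X_B)-\mathbb E_0(qf^l)$ vanishes for $l\le K$, and it is always at most $2s^l$ in absolute value. The Cauchy–Schwarz inequality and orthogonality give

$$\epsilon_B^2\le4\sum_{l>K}\frac{(s/\sigma)^{2l}}{l!}\le4\sum_{l>K}\Big(\frac{Cs}{\sigma^2}\Big)^l.$$

Once $\sigma^2/s$ exceeds a large constant, this is at most $8(2+\sigma^2/s)^{-\kappa m/2}$. ∎

**Proof of part (ii).** We may assume $p\ge36s^2$, since otherwise the probability bound is trivial for large $C$. Let $\mathbb P_*$ make $X$ uniform and $Y$ independent of $X$, with density $\Gamma_\emptyset$. Run the algorithm with the answers $\mathbb E_*\phi$. The resulting queries and outputs are independent of the relabelling. We show that these answers are likely to be valid.

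For a function $G$ of $x$, let

$$G^{=B}=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\mathbb E_0(G\mid X_{B'})$$

denote its orthogonal ANOVA components. Decomposing at each fixed $y$ gives

$$\mathbb E\phi-\mathbb E_*\phi=\sum_{\emptyset\ne B\subseteq S}\int\mathbb E_0(\phi\,\Gamma^{=B})\,dy. \tag{8}$$

By Lemma 7, the terms with $|B|<d$ total at most $(2s)^d(2+\sigma^2/s)^{-c's}$ in absolute value. This is at most $\tau/2$ when $c\le c'/2$ and $s$ is large.

For the other terms, put $\bar\varphi(y)=\sup_{|t|\le s}\varphi_\sigma(y-t)$, so that $\int\bar\varphi\le1+s$. By A2, $\Gamma_B\le2^{|B|}\bar\varphi$ for every $B$, and hence $|\Gamma^{=B}|\le3^{|B|}\bar\varphi$. By the Cauchy–Schwarz inequality, the terms with $|B|=l$ contribute, at a given $y$, at most

$$3^ls^{l/2}\,\bar\varphi(y)\Big\{\sum_{B\subseteq S,\,|B|=l}\mathbb E_0(\phi^{=B})^2\Big\}^{1/2}.$$

A fixed set of size $l$ lies in $S$ with probability at most $(s/p)^l$, and $\sum_B\mathbb E_0(\phi^{=B})^2\le1$. By Minkowski's inequality, the part of (8) with $|B|\ge d$ has root mean square, over the relabelling, at most

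$$(1+s)\sum_{l\ge d}(9s^2/p)^{l/2}\le2(1+s)(9s^2/p)^{d/2}. \tag{9}$$

Chebyshev's inequality and a union bound show that all $Q$ answers are valid, except with probability $CQ\tau^{-2}s^{2d+2}p^{-d}$. When an answer would be invalid, we give the true expectation instead. The index returned in the reference run belongs to $S$ with probability at most $s/p$.

It remains to treat the function $\hat f$ returned in the reference run. Clipping it to $[-s,s]$ cannot increase its error, and

$$\mathbb E(\hat f-f)^2\ge\operatorname{Var}f-2\operatorname{Cov}(\hat f,f),\qquad\operatorname{Cov}(\hat f,f)=\mathbb E_0\{\hat f\,q\,(f-\mathbb Ef)\}.$$

By Lemma 6(iii), the ANOVA components of $q(f-\mathbb Ef)$ vanish for $|B|<d$. The others are bounded by $2s\,3^{|B|}$. The argument for (9) bounds the root mean square of the covariance by $4s^2(9s^2/p)^{d/2}$. As $\operatorname{Var}f\ge cs$, the covariance exceeds $\operatorname{Var}f/200$ with probability at most $Cs^{2d+2}p^{-d}$. ∎

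## Appendix C. Proof of Theorem 2

We convert each parity observation into a regression observation, with total variation error at most $e^{-m}$. Take

$$m=\lceil2d\log N\rceil,\qquad\delta=\frac1{m\log^2m},\qquad M=\lceil m^3\log^5m\rceil,\qquad\sigma=m^2(M/3)^d.$$

**Step 1: the base design.** Generate a cluster by drawing a uniform sign $\zeta$, and then drawing its variables independently. The first half has density $(1+\zeta x/2)/2$ on $[-1,1]$ and the second has density $(1-\zeta x/2)/2$. This law is invariant under swapping the halves and has uniform marginals. Its one-variable conditional densities, relative to uniform, lie in $[1/2,3/2]$.

A *group* consists of $m$ independent clusters; call its law $\nu$. The predictors form groups indexed by $(j,i)\in\{1,\dots,d\}\times\{1,\dots,N\}$. The signal is (2), where cluster $j$ of block $k$ is the $k$th cluster of group $(j,i_j)$. Thus $S$ determines $i_1,\dots,i_d$. We have $|S|=2dmM$ and $s=m\{(2M+1)^d-1\}$, which give the stated bounds on the parameters.

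Let $r_{jk}$ and $r_{jk}'$ be $(3|g_{jk}|/M-1)/\delta$ and $3h_{jk}/(M\delta)$, each clipped to $[-1,1]$. By Hoeffding's inequality, clipping occurs in some relevant cluster with probability at most $4dm\,e^{-M\delta^2/36}\le e^{-2m}$. When none occurs, $(3/M)^df$ equals $F=F_0+F_1$, where

$$F_0=\sum_k\chi_k,\qquad F_1=\sum_k\chi_k\Big\{\prod_j(1+\delta r_{jk})-1\Big\}+\sum_k\sum_{\emptyset\ne J\subsetneq\{1,\dots,d\}}\Big(\frac3M\Big)^{d-|J|}\prod_{j\in J}\delta r_{jk}'.$$

**Step 2: series that can be sampled.** We use series in $r,r',\chi$ and an indeterminate $t$, with the rules $\chi_k^2=1$ and $t^{m+1}=0$. Say that a series has *size* at most $B$ if it is the expectation of a random monomial whose coefficient is bounded by $B$ in absolute value. A $t$-free series of size at most $B$ converges absolutely and is bounded by $B$.

Size bounds add under sums: choose a summand with probability proportional to its bound, and rescale. They multiply under products: multiply independent draws. In particular, $F_1$ has size at most $2^{d+1}m\delta$ and $F$ has size at most $2m$.

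The only infinite sums below are exponential and geometric series with arguments of size $o(1)$. Drawing a monomial from them takes a bounded expected number of elementary draws, each costing $O(m)$ operations.

**Step 3: matching moments.** The series $z=\operatorname{artanh}t$ has size at most $1+\log m$. Hence $e^{zF_1}-1$ has size $o(1)$.

Write $\chi_T=\prod_{k\in T}\chi_k$. Let $\mathcal T$ be the linear map that replaces $\chi_T$ by $t^{|T|}$. On $\chi$-free series, let $\mathcal U$ replace $t^l$ by $\chi_1\cdots\chi_l$. Neither map increases size, and $\mathcal T\mathcal U$ is the identity. Define

$$\mathcal NG=\mathcal T\{(e^{zF_1}-1)\,\mathcal UG\},\qquad q=\mathcal U\sum_{i\ge0}(-\mathcal N)^i1.$$

Then $q-1$ has size $o(1)$, and

$$\mathcal T(qe^{zF_1})=(I+\mathcal N)\sum_{i\ge0}(-\mathcal N)^i1=1.$$

Let $\mathbb E_\chi$ average over uniform signs, with $r$ and $r'$ fixed. Since $\mathbb E_\chi(\chi_Te^{zF_0})=t^{|T|}\cosh^mz$, the last display says that $\mathbb E_\chi(qe^{zF})$ agrees with $\cosh^mz$ up to order $z^m$. Equivalently, for all $r$ and $r'$,

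$$\mathbb E_\chi(qF^l)=\mathbb E_\chi F_0^l,\qquad0\le l\le m. \tag{10}$$

Give the $d$ relevant groups the density $q$ relative to $\nu^{\otimes d}$. Let all other groups be independent of these and of one another, each with law $\nu$. Since $q=1+o(1)$ uniformly, A2 holds with $L=3$. Since $\mathbb E_\chi q=1$, each single group still has law $\nu$, and the probability of clipping is unchanged. This defines the family of models.

**Step 4: an approximation to the joint law.** Let $\varphi$ be the standard normal density, and set

$$G_y=q\exp\Big(\frac{yF}{m^2}-\frac{F^2}{2m^4}\Big),\qquad\omega(y)=\mathbb E_\chi\exp\Big(\frac{yF_0}{m^2}-\frac{F_0^2}{2m^4}\Big).$$

When no clipping occurs, $\varphi(y)G_y$ is the joint density of $(X_S,Y/\sigma)$. Also $\varphi\omega$ is the density of $F_0/m^2+Z$ under uniform signs. By (7) and (10),

$$\int\varphi(y)\,|\mathbb E_\chi G_y-\omega(y)|\,dy\le3\sum_{l>m}\frac{(2/m)^l}{\sqrt{l!}}\le e^{-2m}. \tag{11}$$

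For $|y|\le2\sqrt m$, the series $G_y-1$ has size $o(1)$, and $\omega(y)=1+o(1)$. In this range put

$$\Psi_y=(G_y-\mathbb E_\chi G_y)/\omega(y),$$

and put $\Psi_y=0$ otherwise. To sample $\Psi_y$, draw a monomial from $G_y-1$, replace it by zero if it contains no $\chi_k$, and divide by $\omega(y)$. So $\Psi_y$ has size at most $1/2$.

The function $\varphi(y)\omega(y)(1+\Psi_y)$ is a probability density. It differs from the true joint density through clipping, through (11), and on $|y|>2\sqrt m$. Each contributes $O(e^{-2m})$, so the total variation distance is at most $e^{-m}$.

**Step 5: simulation from a parity observation.** Draw $y$ from $\varphi\omega$ and output $Y=\sigma y$. Draw a monomial from $\Psi_y$. If it is non-zero, it contains a factor $\chi_T$ with $T\ne\emptyset$. It can therefore be written as $\ell\prod_{j=1}^d\psi_j$, where $|\ell|\le1/2$ and $\psi_j\in[-1,1]$ is a function of the $j$th relevant group alone. Fix $k\in T$. Each $\psi_j$ changes sign when the halves of cluster $k$ are swapped.

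With probability $1-2|\ell|$, draw all groups independently from $\nu$. Otherwise, take the parity observation $(\xi,b)$ and multiply the first row of $\xi$ by $b\operatorname{sgn}\ell$, obtaining $\xi'$. Draw each group $(j,i)$ independently from the density $1+\xi_{ji}'\psi_j$ relative to $\nu$. To do so, draw from $\nu$, keep the draw with probability $(1+\xi_{ji}'\psi_j)/2$, and otherwise swap the halves of its cluster $k$. None of this uses $i_1,\dots,i_d$.

The bits $\xi_{ji}'$ with $i\ne i_j$ are independent and uniform, and independent of the remaining bits. The irrelevant groups therefore have law $\nu$ and are independent of everything else. Among the $d$ remaining bits, every non-empty proper subproduct has mean zero, and the full product has mean $\frac12\operatorname{sgn}\ell$. Given the monomial, the relevant groups thus have density

$$(1-2|\ell|)+2|\ell|\Big(1+\tfrac12\operatorname{sgn}\ell\prod_j\psi_j\Big)=1+\ell\prod_j\psi_j.$$

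Averaging over the monomial gives $1+\Psi_y$, as required.

Each observation costs $O(p)$ expected operations, and $n$ observations incur total variation error at most $ne^{-m}\le nN^{-2d}$. Run the selection algorithm and read $i_1,\dots,i_d$ from its output. ∎

## Appendix D. Proof of Theorem 3

**Part (a).** By A2, $\operatorname{Var}(X_j\mid X_{-j})\ge1/(3L)$. Hence every multilinear $P$ satisfies

$$\mathbb E(\partial_jP)^2\le3L\,\mathbb EP^2. \tag{12}$$

For $j\in S$, iterating (12) along a maximal term that contains $j$ gives $\mathbb E(\partial_jf)^2\ge(3L)^{-d}$. For $j\notin S$ we have $\partial_jf=0$.

Let $\epsilon_n=C\sqrt{\log(p/\alpha)/n}$. With probability at least $1-\alpha$, all empirical inner products between terms are within $\epsilon_n$ of their expectations, and all those between a term and the errors are at most $\sigma\epsilon_n$ in absolute value.

After $k$ Frank–Wolfe steps, the mean squared residual is within $Cs^2/k$ of its constrained minimum (Jaggi, 2013). Comparison with $f$ gives

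$$\mathbb E_X(\hat f-f)^2\le4s(s+\sigma)\epsilon_n+Cs^2/k.$$

The empirical mean square of each $\partial_j\hat f$ is within $s^2\epsilon_n$ of its population value. Our choices of $n$ and $k$ make these errors smaller than any prescribed constant. Applying (12) to $\hat f-f$ shows that the threshold selects exactly $S$. Each step costs $O(np^d)$.

**Part (b).** Put $G=\{2+f(X)/s\}^D\ge1$. Expanding $w$ in Hermite polynomials of the error gives $\mathbb E\{w(Y)\mid X\}=G$ and

$$\mathbb E\{w(Y)^2\mid X\}=\sum_{l=0}^D\binom Dl^2l!\Big(\frac\sigma s\Big)^{2l}\Big(2+\frac fs\Big)^{2D-2l}\le\Big(9+\frac{D\sigma^2}{s^2}\Big)^D=:V.$$

Fix $A\subseteq S$. If $j\notin S$, then $G$ does not depend on $X_j$, and $\mathbb P(|X_j|>1-\gamma\mid X_{-j})\le L\gamma=1/(4d)$. So $\Theta(j,\mathcal C)\le0$ for every corner.

Suppose $A\ne S$, and let $B$ be any set of largest size among the sets $v\setminus A$ with $\beta_v\ne0$. We claim that

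$$\Theta(j,\mathcal C)\ge2t_A\quad\text{for some }j\in B\text{ and some corner }\mathcal C. \tag{13}$$

By maximality, the mixed derivative $\partial_Bf$ depends only on $x_A$. A multilinear polynomial attains its supremum norm on the cube at a vertex, and this norm bounds each of its coefficients. So $|\partial_Bf|$ has a maximum of at least 1, attained at a vertex.

Markov's inequality states that $\max|P'|\le d^2\max|P|$ for a polynomial of degree at most $d$ on an interval of length 2. Applying it along segments from this vertex shows that $|\partial_Bf|\ge1/2$ on the corresponding corner $\mathcal C$. By A2, $\mathbb P(X_A\in\mathcal C)\ge(4d^2L)^{-|A|}$.

We also need the following fact. There is $\kappa_d>0$ such that every multilinear $P$ in at most $d$ variables with $P(0)=0$ satisfies $P\ge\kappa_d\|P\|_\infty$ on at least a fraction $\kappa_d$ of the cube. Indeed, $P$ has mean zero under the uniform law. Its positive part therefore has mean $\|P\|_1/2$, which is at least $2\kappa_d\|P\|_\infty$ for a suitable $\kappa_d$, by equivalence of norms.

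Condition on $X_{-B}$, with $X_A\in\mathcal C$, and regard $f$ as a function of $x_B$. Let $x^0$ maximise it over the inner box $[-1+\gamma,1-\gamma]^B$. Apply the fact to $P(z)=f(x^0+\gamma z)-f(x^0)$, whose top coefficient is at least $\gamma^d/2$ in absolute value. With conditional probability at least $\pi_0=\kappa_d(\gamma/L)^d$, we obtain

$$f(X)\ge f(x^0)+\Delta,\qquad\Delta=\kappa_d\gamma^d/2.$$

Choose $C_1$ so that $\{1+\Delta/(3s)\}^D\ge2/\pi_0$. The conditional mean of $G$ is then at least twice its maximum over the inner box. At least half of that mean therefore comes from the event that $|X_j|>1-\gamma$ for some $j\in B$.

After averaging over $X_{-B}$, some $j\in B$ satisfies

$$\mathbb E\big[G\,\mathbf 1\{X_A\in\mathcal C,\ |X_j|>1-\gamma\}\big]\ge\frac1{2d}\,\mathbb E\big[G\,\mathbf 1\{X_A\in\mathcal C\}\big].$$

As $G\ge1$, this gives $\Theta(j,\mathcal C)\ge\mathbb P(X_A\in\mathcal C)/(4d)$, which proves (13).

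Since $|S|\le ds$, the assumed sample size gives batches of size at least $4V/t_S^2$. By Chebyshev's inequality, each batch mean errs by $t_A$ or more with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\alpha/(3^{ds}p)$. There are at most $3^{ds}p$ triples $(A,\mathcal C,j)$ with $A\subseteq S$. So with probability at least $1-\alpha$, every estimate has error less than $t_A$.

On this event no irrelevant variable is added. By (13), each pass reduces $\max_{\beta_v\ne0}|v\setminus A|$ by at least one until it is zero. Thus $A=S$ after $d$ passes. Each observation lies in at most one corner, and there are at most $n$ pairs of a batch and a corner, so a pass costs $O(np)$.

For the query version, truncate $w$ at $\pm4V/t_S$. This changes each score by at most $t_S/4$. After rescaling to $[-1,1]$, tolerance $t_S^2/(16V)$ suffices. ∎
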